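# Short proofs of the E-admissibility criteria for the interval-valued Plackett–Luce model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each strength of a Plackett–Luce model is only known to lie in a closed subinterval of (0,1), several rankings may be the most probable one. Adam, Van Camp, Destercke and Quost characterised these rankings, called E-admissible, and also their initial segments. The second characterisation is the basis of their enumeration algorithm. In this paper, we give shorter, self-contained proofs of both results in full. For initial segments, we obtain suitable strengths as the coordinatewise maximum of a fixed vector and a rescaled one. This removes the comparison between two extremal vectors on which the original proof depends. For complete rankings, we replace an iterated transfer of mass by the choice of the first index at which a finite sequence reaches 1.

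## 1. Introduction

The Plackett–Luce model [7, 9] describes a random ranking by giving a positive strength to each label. If the strengths are only partly known, a cautious prediction keeps every ranking that is most probable for at least one plausible strength vector. This is Levi's criterion of E-admissibility [6].

Adam, Van Camp, Destercke and Quost [2], extending their conference paper [1], studied this criterion when the strengths are described by probability intervals [4]. Their main result [2, Proposition 2] says exactly when a sequence of labels can be continued into an E-admissible ranking, and so allows a search tree to be pruned. A companion result [2, Proposition 1] tests a single complete ranking. Their arguments are the only earlier proofs of these statements that we know of.

The proof of the main result in [2] takes a convex combination of an upper vector $u$ and a lower vector $w$. It must therefore place both vectors within the intervals, and its longest step does so by proving $w\le u$. We keep these two vectors, but use
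$$\max\{w,tu\},\qquad 0\le t\le 1.$$
A maximum satisfies a lower bound as soon as one of its arguments does. As a result, no comparison of $w$ with $u$ is needed, and each hypothesis is applied once, as it stands.

The ingredients are classical. Rescaling a vector subject to floors is how shares are defined in apportionment with minimum requirements [3]. Closure under coordinatewise maxima is a standard tool in constraint satisfaction [5], where the combination of order constraints with a prescribed sum has also been studied [8, 10]. Our contribution is only the simpler argument, and it invokes no result from these works or from [1, 2].

Section 2 sets up the model. Section 3 states the two criteria and compares our proofs with the original ones. The proofs themselves are in Appendix A.

## 2. The interval-valued Plackett–Luce model

A ranking of the labels $1,\dots,n$ is a permutation $\tau$, where $\tau(k)$ is the label in position $k$. A vector $v$ of positive strengths gives it the probability
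$$P_v(\tau)=\prod_{k=1}^n\frac{v_{\tau(k)}}{v_{\tau(k)}+\dots+v_{\tau(n)}}. \tag{1}$$

Inequalities and maxima between vectors are taken coordinatewise, and we write $s(x)=x_1+\dots+x_n$. Throughout, we fix bounds $0<a_i\le b_i<1$, denoted by $\underline v_i$ and $\overline v_i$ in [2], and let
$$\Theta=\{v\in\mathbb R^n : a\le v\le b,\ s(v)=1\}.$$
A ranking is *E-admissible* if it maximises $P_v$ for some $v\in\Theta$. In [2] the intervals are also assumed coherent, meaning that each bound is attained in $\Theta$. We will not need this.

We use the following well-known fact:
$$\tau\text{ maximises }P_v\iff v_{\tau(1)}\ge\dots\ge v_{\tau(n)}. \tag{2}$$
To see it, note that the product of the numerators in (1) does not depend on $\tau$. The $k$-th denominator is at least the sum of the $n-k+1$ smallest strengths. A non-increasing arrangement attains all these bounds at once, so the maximisers are exactly the rankings that attain them all. For such a ranking, subtracting consecutive denominators shows that $v_{\tau(k)}$ is the $k$-th largest strength.

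## 3. Inference with interval-valued strengths

Renaming the labels together with their intervals changes nothing. We may therefore assume that the ranking under study is $(1,\dots,n)$, or that the initial segment under study is $(1,\dots,m)$.

Call a vector $x$ *$j$-sorted* if $x_i\ge x_\ell$ whenever $i\le j$ and $i<\ell$. Since the labels after an initial segment can always be listed by non-increasing strength, (2) gives
$$\text{some E-admissible ranking begins with }(1,\dots,m)\iff\Theta\text{ contains an }m\text{-sorted vector}. \tag{3}$$

Both criteria involve the following vectors from [2], defined for $1\le j\le n$:
$$
u^j_i=\begin{cases}\min\{b_1,\dots,b_i\}& i\le j,\\ \min\{b_1,\dots,b_j,b_i\}& i>j,\end{cases}
\qquad
w^j_i=\begin{cases}\max\{a_i,\dots,a_n\}& i\le j,\\ a_i& i>j.\end{cases}
$$
Clearly $a\le w^j$ and $0<u^j\le b$. Both vectors are $j$-sorted: if $i\le j$ and $i<\ell$, the minimum defining $u^j_\ell$ includes all the terms of $u^j_i$, and the maximum defining $w^j_i$ includes all the terms of $w^j_\ell$. Moreover,
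$$w^j\le v\le u^j\quad\text{for every }j\text{-sorted }v\in\Theta. \tag{4}$$
Indeed, each term $a_\ell$ of $w^j_i$ satisfies $a_\ell\le v_\ell\le v_i$, and each term $b_\ell$ of $u^j_i$ satisfies $v_i\le v_\ell\le b_\ell$.

### 3.1. Checking a complete ranking

**Proposition 1** ([2, Proposition 1]). *Write $u=u^n$ and $w=w^n$. The ranking $(1,\dots,n)$ is E-admissible if and only if, for some $k\in\{1,\dots,n\}$,*
$$w_k\ \le\ r_k:=1-\sum_{i<k}u_i-\sum_{i>k}w_i\ \le\ u_k \tag{5}$$
*and*
$$a_i\le u_i\ \text{ for all } i<k,\qquad w_i\le b_i\ \text{ for all } i>k. \tag{6}$$

Conditions (5) and (6) are Equations (11) and (12) of [2]. For sufficiency, we use the same strength vector as [2].

The simplification concerns necessity. The original proof repeatedly transfers mass between two coordinates until at most one coordinate is not extreme. At each step it distinguishes cases and checks that the order and the bounds are preserved. We never modify the vector. Instead, we observe that (5) says that 1 lies between two consecutive terms of a finite sequence running from $s(w)$ to $s(u)$.

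### 3.2. Checking an initial segment

The main result involves three families of conditions:
$$s(u^j)\ge1, \tag{$A_j$}$$
$$b_j\ge a_i\quad\text{for all } i>j, \tag{$B_j$}$$
$$s(w^j)\le1. \tag{$C_j$}$$
Written out, these are the conditions of the same names in [2].

**Proposition 2** ([2, Proposition 2]). *Let $1\le m\le n$. Some E-admissible ranking begins with $(1,\dots,m)$ if and only if $(A_j)$, $(B_j)$ and $(C_j)$ hold for all $j\in\{1,\dots,m\}$.*

Necessity is read off from (4), essentially as in [2]. For sufficiency, we follow the path $\max\{w^m,tu^m\}$. The conditions $(B_j)$ keep it below the upper bounds, $(C_m)$ makes its sum start at most at 1, and $(A_m)$ makes its sum end at least at 1.

Two parts of the original proof disappear:

- The first is the derivation of $w^m\le u^m$. It combines several of the $(B_j)$ for each coordinate, and treats the labels inside and outside the segment separately. Here this inequality is never used, although it follows afterwards from (4).
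- The second is the normalisation. It sets aside the cases $s(u^m)=1$ and $s(w^m)=1$, and then constructs and checks convex weights. Here we apply the intermediate value theorem to one piecewise linear function.

**Example 1.** Take the intervals of [2, Example 4], namely $[3/8,5/8]$, $[1/12,1/12]$, $[1/30,1/5]$ and $[1/8,3/8]$, with the initial segment $(4,1)$. Listing the labels in the order $4,1,2,3$, we find
$$w^2=\tfrac1{120}(45,45,10,4),\qquad u^2=\tfrac1{120}(45,45,10,24).$$
The path is $\frac1{120}(45,45,10,\max\{4,24t\})$, and its sum equals 1 at $t=5/6$. In the original labelling this gives the strengths $(3/8,1/12,1/6,3/8)$, for which $(4,1,3,2)$ is a most probable ranking. ♦

Our sufficiency proof, like the original one, uses $(A_j)$ and $(C_j)$ only for $j=m$. The next example shows that the earlier conditions $(B_j)$ cannot be dropped in the same way.

**Example 2.** Let $a=\frac1{20}(2,9,2)$, $b=\frac1{20}(8,12,8)$ and $m=2$. Then $u^2=\frac1{20}(8,8,8)$ and $w^2=\frac1{20}(9,9,2)$, and $(A_2)$, $(B_2)$ and $(C_2)$ all hold. However, $b_1<a_2$, so no E-admissible ranking begins with label 1. ♦

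## 4. Conclusions and perspectives

We have reproved both E-admissibility criteria for interval-valued strengths. Each comes down to a sum crossing the level 1, along a finite sequence for complete rankings and along a path for initial segments. The criteria themselves, and the cost of testing them, are unchanged.

The path remains sorted only because sorted vectors are closed under maxima and non-negative scaling. Constraints of the form $v_i\ge c\,v_\ell$ with $c>0$ have the same two properties. The construction may therefore also be useful when bounds on ratios of strengths are available.

## Appendix A. Proofs

**Proof of Proposition 1.** For necessity, take an $n$-sorted $v\in\Theta$, as provided by (3). By (4), we have $a\le w\le v\le u\le b$, which gives (6) for every $k$. Put
$$S_k=\sum_{i\le k}u_i+\sum_{i>k}w_i,\qquad 0\le k\le n.$$
Then $S_0=s(w)\le1\le s(u)=S_n$, so the least $k\ge1$ with $S_k\ge1$ also satisfies $S_{k-1}\le1$. Since $r_k-w_k=1-S_{k-1}$ and $u_k-r_k=S_k-1$, this is (5).

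For sufficiency, consider the vector
$$(u_1,\dots,u_{k-1},\,r_k,\,w_{k+1},\dots,w_n).$$
Its sum is 1. It is non-increasing, because $u$ and $w$ are non-increasing and $u_k\ge r_k\ge w_k$. It lies between $a$ and $b$ by (5), (6) and the inequalities $a\le w$ and $u\le b$. It is thus an $n$-sorted element of $\Theta$, and (3) applies. ∎

**Proof of Proposition 2.** For necessity, take an $m$-sorted $v\in\Theta$, as provided by (3), and let $j\le m$. Then $v$ is $j$-sorted, so summing (4) gives $(A_j)$ and $(C_j)$. For $i>j$ we have $b_j\ge v_j\ge v_i\ge a_i$, which is $(B_j)$.

For sufficiency, write $u=u^m$ and $w=w^m$, and set
$$v(t)=\max\{w,tu\},\qquad 0\le t\le1.$$
This vector is $m$-sorted, being the maximum of two $m$-sorted vectors. As $a\le b$, the conditions $(B_1),\dots,(B_m)$ say precisely that $w\le b$. Together with $a\le w$ and $tu\le b$, this gives $a\le v(t)\le b$. Finally, $(C_m)$ and $(A_m)$ give
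$$s(v(0))=s(w)\le1\le s(u)\le s(v(1)).$$
By continuity, $s(v(t))=1$ for some $t\in[0,1]$. This $v(t)$ is an $m$-sorted element of $\Theta$, and (3) applies. ∎
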